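# Optimal Parameter Selection for Three-Operator Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-operator splitting (TOS) minimizes a sum of three convex functions, one of which has an $L_h$-Lipschitz gradient. Wang, Fazlyab, Chen and Preciado used a matrix inequality to bound its best squared optimality residual by $\frac{32}{27}L_h^2R^2/k$, where $R$ is the initial distance to a fixed point. Known results on averaged operators lower the asymptotic constant to $1/e$. We prove that the optimal asymptotic constant, over all stepsizes and all relaxation schedules, is $1/(4e)$, for both the best and the last iterate. It is approached with parameters for which the TOS map need not be nonexpansive. To analyze them, we show that a Lyapunov certificate involving function values also applies to a weighted family of differences of the iterates.

## I. Introduction

Consider the problem
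$$\min_{x\in\mathbb R^d} F(x)=f(x)+g(x)+h(x),$$
in which all three functions are proper, closed and convex, and $\nabla h$ is $L_h$-Lipschitz with $L_h>0$. Davis and Yin [1] introduced the following method for it.

> **Algorithm 1: Three-Operator Splitting (TOS)**
>
> **Input:** $z^0\in\mathbb R^d$, stepsize $\alpha>0$, relaxation parameters $\lambda_k\ge0$.
>
> **for** $k=0,1,2,\dots$
> $$\begin{aligned}x_B^k&=\operatorname{prox}_{\alpha g}(z^k),& y^k&=2x_B^k-z^k-\alpha\nabla h(x_B^k),\\ x_A^k&=\operatorname{prox}_{\alpha f}(y^k),& z^{k+1}&=z^k+\lambda_k(x_A^k-x_B^k).\end{aligned}$$

We assume that there is a fixed point $z^\star$, meaning an input for which $x_A=x_B$, and write
$$\rho_k=\|x_B^k-x_A^k\|,\qquad R=\|z^0-z^\star\|.$$
Then $\rho_k/\alpha$ is the norm of the optimality residual $\partial f(x_A^k)+\partial g(x_B^k)+\nabla h(x_B^k)$, formed with the subgradients that the proximal steps select.

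For $\lambda_k\equiv\lambda$, Wang et al. [2, Theorem 1] prove $\min_{i<k}\rho_i^2/\alpha^2\le R^2/(\theta k)$ whenever a matrix inequality in $(\alpha,\lambda,\theta)$ is feasible. They use it to select $(\alpha,\lambda)=(3/(2L_h),1/2)$, which gives $32L_h^2R^2/(27k)$. We determine how far parameter selection can lower this constant.

*Related Work.* The TOS map is averaged when $0<\lambda<2-\alpha L_h/2$; see [1], and [3] for convergence with stepsizes up to $4/L_h$. The averagedness coefficient of [1] is tight for monotone operators [4].

For firmly nonexpansive maps, Lieder [5] proved the tight bound $\|z^{k+1}-z^k\|^2\le k^kR^2/(k+1)^{k+1}$; see also [6], [7]. It applies to TOS at $(\alpha,\lambda)=(2/L_h,1/2)$ and gives $\rho_k^2/\alpha^2\le(1+o(1))L_h^2R^2/(ek)$. This is the best constant we know how to extract from the published literature. Exact rates for other criteria are known for ergodic gaps [8] and for the objective in Douglas–Rachford splitting [9]. Anchoring gives an $O(1/k^2)$ squared residual [10], but it changes the algorithm.

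We borrow three ideas. Constraints that couple consecutive iterates come from Zames and Falb [11] and Lessard et al. [12]; related Lyapunov functions for splitting methods appear in [13], [14]. The weighted summation that produces the factor $1/e$ is modeled on [5]–[7]. Our lower bounds add a quadratic term to the two-line example of [7].

*Our Contribution.* We give a matrix inequality whose feasibility implies a last-iterate $O(1/k)$ rate without nonexpansiveness, and we solve it symbolically. For every parameter pair covered by [2, Theorem 1], the worst-case squared residual is asymptotic to
$$\frac{R^2}{e\,\alpha^2\lambda(2-\lambda-\alpha L_h/4)\,k}.$$
The same formula holds beyond the nonexpansive range if $o(k)$ initial and final steps use a smaller relaxation. Letting $(\alpha,\lambda)\to(4/L_h,1/2)$ gives the constant $1/(4e)$. We prove that no stepsize and no relaxation rule, even an adaptive one, does better.

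Section II sets up the dynamical system. Section III gives the rates, and Section IV the optimal parameters. Section V compares the constants and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

For a stepsize $\alpha$ and a relaxation $\lambda>0$, put
$$a=\alpha L_h,\qquad \ell=\lambda/2,\qquad \kappa=\lambda(2-\lambda-a/4).$$
For a symmetric $2\times2$ matrix $W$, let $W[r,c]=W_{11}\|r\|^2+2W_{12}\langle r,c\rangle+W_{22}\|c\|^2$. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $a$, $\lambda$ and the multipliers $\sigma$ introduced below.

For any sequence $p$, define
$$\bar p_k=\frac{p_k+p_{k+1}}2,\qquad \dot p_k=\frac{p_{k+1}-p_k}\lambda.$$
These operations satisfy
$$\langle p,q\rangle^{\boldsymbol\cdot}=\langle\dot p,\bar q\rangle+\langle\bar p,\dot q\rangle,\qquad \overline{\langle p,q\rangle}=\langle\bar p,\bar q\rangle+\ell^2\langle\dot p,\dot q\rangle.\tag{1}$$

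**Definition 1 (Worst-case residual).** For a schedule $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_{k-1})$, let
$$\mathcal W_k(\alpha,\boldsymbol\lambda)=\sup\frac{\rho_k^2}{\alpha^2R^2},\qquad \mathcal W_k^{\min}(\alpha,\boldsymbol\lambda)=\sup\min_{i\le k}\frac{\rho_i^2}{\alpha^2R^2}.$$
The suprema run over all dimensions, all $f,g,h$ as above with the given $L_h$, all fixed points $z^\star$, and all $z^0\ne z^\star$. As in [2], $R$ is measured in the variable $z$, whose fixed points depend on $\alpha$.

### A. TOS as a Constrained Linear System

Let $\lambda_k\equiv\lambda$, and let $x^\star,y^\star$ be the values of $x_B,y$ at $z^\star$. Subscripts denote deviations from the fixed point:
$$z_k=z^k-z^\star,\qquad x_k=x_B^k-x^\star,\qquad w_k=x_A^k-x^\star,$$
$$u_k=z_k-x_k,\qquad v_k=y^k-y^\star-w_k,\qquad c_k=\alpha\big(\nabla h(x_B^k)-\nabla h(x^\star)\big).$$
With $r_k=x_k-w_k$, so that $\rho_k=\|r_k\|$, the tuple $\xi=(z,x,w,u,v,c,r)$ satisfies
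$$z=x+u,\qquad r=x-w=u+v+c,\qquad \dot z=-r.\tag{2}$$

To $f,g,h$ we attach the three *channels* $(p,q)=(w,v)$, $(x,u)$, $(x-c/a,c)$, with potentials
$$\begin{aligned}
G^f_k&=\alpha f(x_A^k)-\alpha f(x^\star)-\langle y^\star-x^\star,w_k\rangle,\\
G^g_k&=\alpha g(x_B^k)-\alpha g(x^\star)-\langle z^\star-x^\star,x_k\rangle,\\
G^h_k&=\alpha h(x_B^k)-\alpha h(x^\star)-\alpha\langle\nabla h(x^\star),x_k\rangle-\|c_k\|^2/(2a).
\end{aligned}$$
In each channel,
$$\mathcal B(i,k):=G_i-G_k-\langle q_k,p_i-p_k\rangle\ge0.\tag{3}$$
Either index may be $\star$, at which $p,q,G$ vanish. For $f$ and $g$, (3) is the subgradient inequality. For $h$ it is the standard inequality [15, Theorem 2.1.5]
$$h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\frac{1}{2L_h}\|\nabla h(x')-\nabla h(x)\|^2.$$

**Definition 2 ($\varepsilon$-trajectory).** Let $\varepsilon\ge0$. An $\varepsilon$-trajectory is a solution of (2) in a real Hilbert space, together with a real sequence $G$ for each channel, such that
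$$0\le G\le\langle q,p\rangle,\qquad |\dot G-\langle\bar q,\dot p\rangle|\le\ell\big(\langle\dot q,\dot p\rangle+\varepsilon\,\overline{\langle q,p\rangle}\big).\tag{4}$$

By (3), a run of TOS with constant relaxation is a $0$-trajectory.

For two tuples satisfying the first two relations of (2), the sum of $\langle q,p'\rangle$ over the three channels is
$$\mathcal M(\xi,\xi')=\langle r,x'\rangle+\langle u+c-r,r'\rangle-\langle c,c'\rangle/a.\tag{5}$$
For the difference of the tuples generated by two inputs $z,z'$, monotonicity gives $\mathcal M\ge0$, and hence $\langle r-r',z-z'\rangle\ge(1-a/4)\|r-r'\|^2$. The TOS map $Tz=z-\lambda r$ therefore obeys the known inequality
$$\|Tz-Tz'\|^2\le\|z-z'\|^2-\lambda(2-\lambda-a/2)\|r-r'\|^2.\tag{6}$$
In particular, $\|z_k\|$ and $\rho_k$ are nonincreasing when $\lambda\le2-a/2$.

## III. Sublinear Convergence of TOS

### A. A Matrix Inequality

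Call $\sigma\in\mathbb R^5$ *admissible* if
$$\begin{gathered}\sigma_4>0,\qquad \sigma_3\ge\ell^2+\ell|\sigma_1|,\qquad \sigma_3+\sigma_5\ge\ell^2+\ell|\sigma_2-\sigma_1|,\\ \ell\sigma_2\sigma_4+(2\sigma_1+\sigma_4)\sigma_5=2\sigma_1\sigma_4.\end{gathered}\tag{7}$$

**Theorem 1.** *Define*
$$X=\begin{bmatrix}1-\ell&-1/2\\-1/2&1/a\end{bmatrix},\qquad \eta_0=\begin{bmatrix}2\sigma_1+\sigma_4\\-\sigma_2\end{bmatrix},\qquad \eta_1=\begin{bmatrix}\ell\sigma_4\\ \sigma_5\end{bmatrix},$$
$$W_0=X+\begin{bmatrix}\sigma_1&0\\0&0\end{bmatrix}-\frac{\eta_0\eta_0^T}{4\sigma_4},\qquad W_1=\sigma_3X+\begin{bmatrix}0&0\\0&\sigma_5/a\end{bmatrix}-\frac{\eta_1\eta_1^T}{4\sigma_4}.$$
*Suppose that $\kappa>0$ and that some admissible $\sigma$ satisfies*
$$W_0\succ0,\qquad W_1\succ0.\tag{8}$$
*Then Algorithm 1 with $\lambda_k\equiv\lambda$ satisfies*
$$\rho_k^2\le\frac{CR^2}{k+1}\tag{9}$$
*for all $k$. Moreover, for all integers $1\le H\le k/4$,*
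$$\min_{k-H\le i<k}\rho_i^2\le\frac{R^2}{e\kappa k}+\frac Ck\Big(R\rho_0+R^2H^{-1/3}+R^2\frac Hk\Big).\tag{10}$$

*Proof.* See Appendix C. ∎

The leading term of (10) does not depend on $\sigma$, so any feasible point suffices. Define
$$\lambda_{\max}(a)=\begin{cases}2-a/2,&0<a\le2,\\ 2/a,&2<a<4.\end{cases}$$

**Proposition 1.** *Let $0<a<4$. If $0<\lambda<\lambda_{\max}(a)$, the hypotheses of Theorem 1 hold. If $\lambda\ge\lambda_{\max}(a)$, there is a problem on which $\rho_k\not\to0$.*

*Proof.* See Appendices D and E. ∎

### B. Case 1: Nonexpansive Parameters

**Theorem 2.** *Let $0<a<4$, $0<\lambda<\lambda_{\max}(a)$ and $\lambda\le2-a/2$. For the constant schedule, both $\mathcal W_k$ and $\mathcal W_k^{\min}$ equal*
$$\frac{1+O(k^{-1/4})}{e\,\alpha^2\kappa\,k}.$$

*Proof.* See Appendix F. ∎

**Remark 1.** Theorem 2 covers every pair $(\alpha,\lambda)$ admitted by [2, Theorem 1]. Indeed, the planar vectors
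$$x=(1,1),\quad w=(-1,1),\quad u=(1-\tfrac a2)(1,-1),\quad v=(1-\tfrac a2)(1,1),\quad c=(a,0)$$
satisfy the three quadratic constraints of [2] with equality, and give equality in (6) with $z'=0$. The matrix inequality of [2] therefore forces $0<\theta\le\alpha^2\lambda(2-\lambda-a/2)$, which is smaller than $\alpha^2\kappa$.

These vectors are realized by two indicator functions of lines and a quadratic. Hence $T$ can be expansive on convex problems as soon as $\lambda>2-a/2$.

### C. Case 2: Possibly Expansive Parameters

When $\lambda>2-a/2$, inequality (6) no longer controls the transients at the two ends of a run. We remove them with the smaller relaxation $\lambda_{\rm s}=1-a/4$. For large $k$, the *padded schedule* uses $\lambda_{\rm s}$ in the first and the last $\lceil k^{8/9}\rceil$ steps, and $\lambda$ in all other steps.

**Theorem 3.** *Let $0<a<4$ and $0<\lambda<\lambda_{\max}(a)$. For the padded schedule, both $\mathcal W_k$ and $\mathcal W_k^{\min}$ equal*
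$$\frac{1+O(k^{-1/9})}{e\,\alpha^2\kappa\,k}.$$

*Proof.* See Appendix F. ∎

## IV. Optimal Parameter Selection

The next theorem is our main result.

**Theorem 4.**

*(i) For every $\alpha>0$ and $k\ge256$, there are a problem in $\mathbb R^4$ and a starting point with $R>0$ such that every schedule satisfies*
$$\min_{i\le k}\frac{\rho_i^2}{\alpha^2}\ge\frac{L_h^2R^2}{4k}\Big(1-\frac1{k-36}\Big)^k.$$

*(ii) For each fixed $0<\alpha<4/L_h$,*
$$\lim_{k\to\infty}k\inf_{\boldsymbol\lambda}\mathcal W_k(\alpha,\boldsymbol\lambda)=\frac1{e\,\alpha^2(1-\alpha L_h/8)^2}.$$
*The padded schedule with $\lambda=1-\alpha L_h/8$ attains this limit.*

*(iii) Over all stepsizes and all schedules,*
$$\boxed{\ \lim_{k\to\infty}k\inf_{\alpha,\boldsymbol\lambda}\mathcal W_k(\alpha,\boldsymbol\lambda)=\frac{L_h^2}{4e}.\ }$$

*Parts (ii) and (iii) also hold for $\mathcal W_k^{\min}$.*

*Proof.* See Appendix G. ∎

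**Remark 2.** The problem in (i) does not depend on the schedule. The lower bound thus also applies when $\lambda_k$ is chosen adaptively, for instance by a line search.

## V. Numerical Comparison

The table lists the asymptotic coefficient of $L_h^2R^2/k$ in the squared optimality residual for $\lambda=1/2$. The entries are evaluations of the formulas above, not simulations.

| $\alpha L_h$ | Schedule | Earlier upper bound | Exact coefficient |
|---|---|---|---|
| $3/2$ | constant | $32/27\approx1.185$ [2] | $64/(81e)\approx0.291$ |
| $2$ | constant | $1/e\approx0.368$ [5] | $1/(2e)\approx0.184$ |
| $3$ | constant | none from averagedness | $8/(27e)\approx0.109$ |
| $\uparrow4$ | padded | none from averagedness | $1/(4e)\approx0.092$ |

Doubling the stepsize recommended in [2], with no other change, already improves the asymptotic guarantee of [2] by the factor $4e$.

## VI. Conclusion

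We found the exact asymptotic worst-case residual of TOS for all parameters covered by [2, Theorem 1]. We also showed that $1/(4e)$ is the optimal constant over all stepsizes and relaxation schedules.

Our error terms are uniform over problems and dimensions, but we have not computed their constants, so earlier bounds may be better for small $k$. If the relaxation must be constant from the first step to the last, our results place the optimal constant in $[1/(4e),\,8/(27e)]$ without determining it.

## Appendix

### A. Dissipation Inequalities

**Lemma 1.** *Let $\sigma$ be admissible and $\varepsilon_0=1/(\sigma_3+\sigma_4+|\sigma_5|)$. There is a function $V$ of the current state $(\xi,G^f,G^g,G^h)$ such that every $\varepsilon_0$-trajectory satisfies*
$$\big|V_i-\|z_i\|^2\big|\le C\|r_i\|\|z_i\|,\tag{11}$$
$$V_{i+1}\le V_i-2\lambda\big(W_0[\bar r_i,\bar c_i]+W_1[\dot r_i,\dot c_i]\big).\tag{12}$$

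*Proof.* The inequalities $\langle q,p\rangle\ge0$ give
$$\|x\|,\|u\|\le\|z\|,\qquad \|c\|\le a\|x\|,\qquad \|w\|\le\|w+v\|=\|x-u-c\|.$$
So every component of $\xi$ has norm at most $C\|z\|$. By (4) and (5),
$$G^f+G^g+G^h+\|c\|^2/a\le\langle r,z-r+c\rangle\le C\|r\|\|z\|.$$
Consequently each of
$$G^f,\ G^g,\ G^h,\ \langle r,z\rangle,\ \langle r,u\rangle,\ \|r\|^2,\ \langle r,c\rangle,\ \|c\|^2\tag{13}$$
has absolute value at most $C\|r\|\|z\|$.

Fix a channel and numbers $\mu,\nu$ with $\ell^2+\ell|\mu|\le\nu\le1/\varepsilon_0$. By (4), the quantity $E=\langle\dot q,\dot p\rangle+\varepsilon_0\overline{\langle q,p\rangle}$ is nonnegative. By (1) and (4),
$$\begin{aligned}&\langle\bar q,\bar p\rangle+\mu\big(\langle\bar q,\dot p\rangle-\dot G\big)+\nu\langle\dot q,\dot p\rangle\\&\qquad\ge\big(1-\varepsilon_0(\nu-\ell^2)\big)\overline{\langle q,p\rangle}+(\nu-\ell^2-\ell|\mu|)E\ge0.\end{aligned}$$
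For $f,g,h$ respectively, take
$$(\mu,\nu)=(-\sigma_1,\sigma_3),\quad(-\sigma_1,\sigma_3+\sigma_4),\quad(\sigma_2-\sigma_1,\sigma_3+\sigma_5).$$
These choices are allowed by (7). Adding the three inequalities gives
$$S\ge\sigma_2\dot G^h-\sigma_1(\dot G^f+\dot G^g+\dot G^h),\tag{14}$$
where
$$\begin{aligned}S={}&\mathcal M(\bar\xi,\bar\xi)-\sigma_1\mathcal M(\bar\xi,\dot\xi)+\sigma_3\mathcal M(\dot\xi,\dot\xi)\\&+\sigma_2\langle\bar c,\dot x-\dot c/a\rangle+\sigma_4\langle\dot u,\dot x\rangle+\sigma_5\langle\dot c,\dot x-\dot c/a\rangle.\end{aligned}$$

Write $\simeq$ for equality up to a term $\dot\Theta$, where $\Theta$ is a fixed linear combination of the quantities (13). By (2), $\dot z=-\bar r+\ell\dot r$ and $\dot u=\dot z-\dot x$. Together with (1), these give
$$\langle\bar r,\dot r\rangle\simeq\langle\bar c,\dot c\rangle\simeq0,\qquad\langle\bar r,\dot c\rangle\simeq-\langle\bar c,\dot r\rangle,$$
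$$\langle\dot r,\bar z\rangle\simeq\|\bar r\|^2,\qquad\langle\dot r,\bar u\rangle\simeq\|\bar r\|^2+\langle\bar r,\dot x\rangle.$$
Substituting into (5), we obtain
$$\begin{aligned}\mathcal M(\bar\xi,\bar\xi)&\simeq-\tfrac12(\|z\|^2)^{\boldsymbol\cdot}-X[\bar r,\bar c],\\ \mathcal M(\bar\xi,\dot\xi)&\simeq2\langle\bar r,\dot x\rangle+\|\bar r\|^2+\langle\bar c,\dot r\rangle,\\ \mathcal M(\dot\xi,\dot\xi)&\simeq-X[\dot r,\dot c].\end{aligned}$$
Put $b_0=(2\sigma_1+\sigma_4)\bar r-\sigma_2\bar c$ and $b_1=\ell\sigma_4\dot r+\sigma_5\dot c$. Then
$$\begin{aligned}S+\tfrac12(\|z\|^2)^{\boldsymbol\cdot}\simeq{}&-X[\bar r,\bar c]-\sigma_1\|\bar r\|^2-\sigma_3X[\dot r,\dot c]-\tfrac{\sigma_5}a\|\dot c\|^2\\&-\sigma_1\langle\bar c,\dot r\rangle+\langle\dot x,b_1-b_0\rangle-\sigma_4\|\dot x\|^2.\end{aligned}$$
The equality in (7) gives $-\langle b_0,b_1\rangle/(2\sigma_4)\simeq\sigma_1\langle\bar c,\dot r\rangle$. Completing the square in $\dot x$ therefore yields
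$$S+\tfrac12(\|z\|^2)^{\boldsymbol\cdot}\simeq-W_0[\bar r,\bar c]-W_1[\dot r,\dot c]-\sigma_4\Big\|\dot x-\frac{b_1-b_0}{2\sigma_4}\Big\|^2.$$
With (14), this proves (12) for $V$ equal to $\|z\|^2$ plus a fixed linear combination of (13). Such a $V$ satisfies (11). ∎

**Lemma 2.** *If (8) also holds, every $\varepsilon_0$-trajectory satisfies, for all $n$,*
$$\sup_{i\ge n}\|z_i\|^2+\sum_{i\ge n}\big(\|r_i\|^2+\|c_i\|^2\big)\le C_1\|z_n\|^2,\tag{15}$$
*where $C_1$ depends only on $a,\lambda,\sigma$.*

*Proof.* Since $(r,c)=(\bar r,\bar c)-\ell(\dot r,\dot c)$, Lemma 1 and (8) give
$$V_{i+1}\le V_i-C^{-1}(\|r_i\|^2+\|c_i\|^2),\qquad V_i\ge\tfrac12\|z_i\|^2-C\|r_i\|^2.\tag{16}$$

We claim that $V_m\ge0$ for every $m$. In each channel, define
$$\phi(p)=\max\{0,\ G_m+\langle q_m,p-p_m\rangle\}.$$
By (4), $\phi(0)=0=\min\phi$, $\phi(p_m)=G_m$ and $q_m\in\partial\phi(p_m)$. Continue the state at time $m$ using (2), the potentials $G=\phi(p)$, and the rules
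$$x=\operatorname{prox}_{\phi_g}(z),\qquad c=a\big(x-\operatorname{prox}_{\phi_h/a}(x)\big),\qquad w=\operatorname{prox}_{\phi_f}(x-u-c).$$
These rules reproduce the state at time $m$ and keep $q\in\partial\phi(p)$ in every channel. The continuation is therefore a $0$-trajectory.

Each $\phi$ has bounded subgradients, so $r=u+v+c$ is bounded along the continuation. By (16), $V$ is bounded below there, so $r_i\to0$ and $\lim V_i\ge0$. Since $V$ is nonincreasing, $V_m\ge0$.

On the original trajectory, summing (16) now bounds the series in (15) by $CV_n\le C\|z_n\|^2$. The second inequality of (16) then bounds the supremum. ∎

We also need a second choice of multipliers,
$$\sigma^\sharp=\big(a/8,\ 1,\ \sigma_3,\ a/4,\ a/8-\ell/2\big),$$
with $\sigma_3$ fixed large enough for (7). It gives $2\lambda W_0=\operatorname{diag}(\kappa,0)$, while $W_1$ may be indefinite. Put $D_i=\|\dot r_i\|^2+\|\dot c_i\|^2$, and note that
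$$\|\bar r_i\|^2=\tfrac12\big(\|r_i\|^2+\|r_{i+1}\|^2\big)-\ell^2\|\dot r_i\|^2.$$
Let $V^\sharp$ be the function from Lemma 1 for $\sigma^\sharp$, plus $\frac\kappa2\|r\|^2$. For some fixed $\varepsilon^\sharp>0$, every $\varepsilon^\sharp$-trajectory then satisfies
$$V^\sharp_{i+1}\le V^\sharp_i-\kappa\|r_i\|^2+CD_i,\qquad\big|V_i^\sharp-\|z_i\|^2\big|\le C\|r_i\|\|z_i\|.\tag{17}$$

### B. Lifting to Differences

For $s\in(0,1)$, let $\mathbb E$ denote expectation over $j\ge1$ with probabilities proportional to $j^2s^j$. Let $\mathcal H_s$ be the Hilbert space of $\mathbb R^d$-valued functions of $j$ with squared norm $\mathbb E\|\cdot\|^2$. It contains $\mathbb R^d$ as the constant functions. For a bounded sequence $p$, define $\hat p_i\in\mathcal H_s$ by
$$\hat p_i(j)=\frac{p_{i+j}-p_i}{\lambda j}=\frac1j\sum_{t=0}^{j-1}\dot p_{i+t}.$$

**Lemma 3.** *If $\xi$ is a bounded run of TOS with constant relaxation, then $\hat\xi$ is an $\varepsilon$-trajectory with $\varepsilon=(1/s-1)/\ell^2$.*

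*Proof.* The equations (2) are linear and time-invariant, so $\hat\xi$ satisfies them. Fix a channel. With $Z=\lambda^2\sum_{j\ge1}j^2s^j$, define the nonnegative numbers
$$P_i=\frac1Z\sum_{j\ge1}s^j\mathcal B(i,i+j),\qquad P_i'=\frac1Z\sum_{j\ge1}s^j\mathcal B(i+j,i).$$
The series converge because the run is bounded. Expanding (3) gives
$$\langle q_{i+j}-q_i,\ p_{m+j}-p_m\rangle=\mathcal B(m+j,i)+\mathcal B(m,i+j)-\mathcal B(m+j,i+j)-\mathcal B(m,i).$$
Multiply by $s^j/Z$ and sum over $j$. For $m=i$ we get $\langle\hat q_i,\hat p_i\rangle=P_i'+P_i$. This is the first part of (4), with potential $P$.

For $|m-i|=1$, drop the last two terms and shift $j$ by one, using $\mathcal B(i,i)=0$. This gives $\langle\hat q_i,\hat p_m\rangle\le(P'_i+P_m)/s$, and therefore
$$\langle\hat q_i,\hat p_m-\hat p_i\rangle\le P_m-P_i+(1/s-1)\big(\langle\hat q_i,\hat p_i\rangle+\langle\hat q_m,\hat p_m\rangle\big).$$
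Apply this to both orderings of two consecutive indices and divide by $\lambda=2\ell$. The result is the second part of (4). ∎

### C. Proof of Theorem 1

*Step 1: the residual is monotone up to a constant.* Lemma 2, applied to the run itself, gives
$$\sup_i\|z_i\|^2+\sum_i\rho_i^2\le CR^2.\tag{18}$$
Thus Lemma 3 applies. Fix $s$ with $(1/s-1)/\ell^2\le\varepsilon_0$, so that (15) holds for $\hat\xi$. The $j=1$ components of $\hat z_i,\hat r_i,\hat c_i$ are $-r_i,\dot r_i,\dot c_i$. Hence
$$\sup_{i\ge n}\rho_i^2+\sum_{i\ge n}D_i\le C\|\hat z_n\|^2.$$
Splitting the series that defines $\|\hat z_n\|^2$ at $j=m$ gives
$$\|\hat z_n\|^2\le C\max_{j\le m}\|z_{n+j}-z_n\|^2+2s^m\|\hat z_{n+m}\|^2.$$
Fix $m$ with $2C_1s^m\le1/2$. By (15), the last term is at most $\frac12\|\hat z_n\|^2$. The map $T$ is $C$-Lipschitz and $m$ is fixed, so the maximum is at most $C\rho_n^2$. We conclude that
$$\sup_{i\ge n}\rho_i^2+\sum_{i\ge n}D_i\le C\rho_n^2.\tag{19}$$
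Thus $(k+1)\rho_k^2\le C\sum_{n\le k}\rho_n^2\le CR^2$, which is (9). Summing (19) over $n$ also gives
$$\sum_i(i+1)D_i\le CR^2.\tag{20}$$

*Step 2: decrease of the distance.* Sum (17) along the run, and use (18), (19) and $\rho_0\le CR$. For a suitable $C$,
$$Y_i:=\frac{R^2+CR\rho_0}{\kappa}-\sum_{t<i}\rho_t^2\ \ge\ \frac{\|z_i\|^2}\kappa\qquad\text{for all }i.\tag{21}$$

*Step 3: a lift with long memory.* If $H$ is below any fixed threshold, (10) follows from (9) by enlarging $C$. So assume $H$ is large, and lift again, now with
$$J=H^{1/6},\qquad s=1-1/J.$$
By Lemma 3, (17) holds for this lift, with constants independent of $J$. Write $\hat V_i$ and $\hat D_i$ for the quantities $V^\sharp_i$ and $D_i$ evaluated on it.

Since $\sum_jj^2s^j=s(1+s)J^3$, we have $\mathbb Ej^2\le CJ^2$ and $\mathbb Ej^{-2}\le CJ^{-2}$. Define
$$\delta_i^2=\|\hat z_i+r_i\|^2+\|\hat r_i\|^2.$$
Both $\|\hat z_i(j)+r_i\|$ and $\|\hat r_i(j)\|$ are at most $C\sum_{t<j}\|\dot r_{i+t}\|$. Hence $\delta_i^2\le C\,\mathbb E\big[j\sum_{t<j}D_{i+t}\big]$. The definition of the lift also gives $\hat D_i\le C\,\mathbb E\big[j^{-2}(D_i+D_{i+j})\big]$. By (9), (19) and (20),
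$$\sum_{i\ge n}\delta_i^2\le\frac{CJ^2R^2}{n+1},\qquad\sum_i(i+1)\hat D_i\le\frac{CR^2}{J^2}.\tag{22}$$
The first bound provides an index $m\in[k-H,k-1]$ with $\delta_m^2\le CJ^2R^2/(kH)$. Set
$$M=m-H\ge k/2,\qquad\omega=\frac1{M+1},\qquad\epsilon_i=\rho_i(\delta_i+\omega R).$$
Cauchy–Schwarz, together with (9), (18) and (22), yields
$$M\epsilon_m+\sum_{i=H}^{m-1}\epsilon_i\le CR^2\Big(\frac J{\sqrt H}+\frac1{\sqrt k}\Big)\le CR^2H^{-1/3}.\tag{23}$$

*Step 4: decrease of the residual.* Define
$$U_i=\hat V_i-\frac{2\omega}\lambda\langle\hat z_i,z_i\rangle.$$
Each $-\hat z_i(j)$ is an average of residuals with index at least $i$, so $\|\hat z_i\|\le C\rho_i$ by (19). With (17) and (18), this gives
$$|U_i-\rho_i^2|\le C\epsilon_i.\tag{24}$$
Expanding a square and using (2), we have
$$\kappa\|\hat r_i\|^2\ge2\omega\langle\hat r_i,z_{i+1}\rangle-\frac{\omega^2}\kappa\|z_{i+1}\|^2,$$
$$\langle\hat r_i,z_{i+1}\rangle=-\frac{\langle\hat z_{i+1},z_{i+1}\rangle-\langle\hat z_i,z_i\rangle}\lambda-\langle\hat z_i,r_i\rangle.$$
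Also $-\langle\hat z_i,r_i\rangle\ge\rho_i^2-\epsilon_i$, and $\|z_{i+1}\|^2/\kappa\le Y_{i+1}\le Y_i$ by (21). Inserting these into (17) for the lift gives
$$U_{i+1}\le U_i-2\omega\rho_i^2+\omega^2Y_i+2\omega\epsilon_i+C\hat D_i.\tag{25}$$

*Step 5: summation.* Let $Q_i=U_i-\omega Y_i$. From $Y_{i+1}=Y_i-\rho_i^2$, (24) and (25),
$$Y_{i+1}\le(1-\omega)Y_i-Q_i+C\epsilon_i,\qquad Q_{i+1}\le(1-\omega)Q_i+C\omega\epsilon_i+C\hat D_i.$$
Put $\Lambda_i=(1-\omega)Y_i+(i-H)Q_i$. For $H\le i<m$ we have $(i+1-H)\omega\le1$, so
$$\Lambda_{i+1}\le(1-\omega)\Lambda_i+C\epsilon_i+C(i+1)\hat D_i.$$
At the endpoints, $\Lambda_H\le(1-\omega)Y_0$ and $\Lambda_m=MU_m$. Since $(1-\omega)^{M+1}\le1/e$, estimates (22)–(24) give
$$M\rho_m^2\le Y_0/e+CR^2H^{-1/3}.$$
Finally, $k-M\le2H$, so $(k-M)\rho_m^2\le CR^2H/k$ by (9). Adding the last two bounds proves (10). ∎

### D. Symbolic Solutions of (8)

We prove the first claim of Proposition 1. Its hypotheses imply $\kappa>0$, and they are covered by the following three cases. In each case (7) is checked by substitution.

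*(a) $\lambda<2-a/2$.* Here $X\succ0$. Take $\sigma=(0,0,\ell^2,\sigma_4,0)$ with $\sigma_4>0$ small. Then $W_0=X-\operatorname{diag}(\sigma_4/4,0)\succ0$ and $W_1=\ell^2W_0$.

*(b) $1/2\le\lambda<1$ and $a\lambda<2$.* With $t=1-\lambda\in(0,1/2]$, take
$$\sigma=\big(3t\ell,\ 2t,\ \ell^2(1+3t),\ t(1+3t),\ \ell t(1+3t)\big).$$
To check (7), note that $\sigma_3=\ell^2+\ell\sigma_1$, $\sigma_5=\ell\sigma_4$ and $\sigma_1\le\sigma_2\le2\sigma_1+\sigma_4=4t$.

If $1/a$ is replaced by the smaller number $\ell$, the matrices $W_0,W_1$ become
$$\frac1{2(1+3t)}\begin{bmatrix}(1-t)(1+9t^2)&t-1\\t-1&1-3t^2\end{bmatrix},\qquad\frac{\sigma_3(2+t)}4\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.\tag{26}$$
The first bracket has positive diagonal and determinant $t(1-t)(1+6t-27t^3)>0$. Restoring $1/a$ strictly increases the lower right entry of each matrix and changes no other entry. So (8) holds.

*(c) $\lambda<1/2$ and $a<4$.* Take
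$$\sigma=\big(\tfrac38,\ 1,\ \tfrac5{32},\ \tfrac54,\ \tfrac5{32}(3-4\ell)\big).$$
Replace $1/a$ by $1/4$, which can only decrease $W_0$ and $W_1$. Both are then concave matrix functions of $\ell\in[0,1/4]$. At $\ell=1/4$ they equal (26) with $t=1/2$, and so are positive semidefinite. At $\ell=0$ they are
$$\frac1{40}\begin{bmatrix}23&-4\\-4&2\end{bmatrix}\succ0,\qquad\frac5{32}\begin{bmatrix}1&-1/2\\-1/2&23/32\end{bmatrix}\succ0.$$
Concavity gives (8) for $0<\ell<1/4$. ∎

### E. Test Problems

Identify $\mathbb R^4$ with $\mathbb C^2$, and fix $\varphi\in(0,\pi/2)$. Let $g$ and $f$ be the indicator functions of the complex lines spanned by $(1,0)$ and $(\cos\varphi,\sin\varphi)$, respectively. Let $h(x)=\frac{L_h}2|b^Tx|^2$ for a real unit vector $b=(b_1,b_2)$.

Then $z^\star=0$ is a fixed point. Evaluating one step on the two coordinate vectors gives $r=\Gamma z$, where
$$\Gamma=\begin{bmatrix}\sin^2\varphi+\eta\cos\varphi&\sin\varphi\cos\varphi\\(\eta-\cos\varphi)\sin\varphi&\sin^2\varphi\end{bmatrix},\qquad\eta=ab_1(b_1\cos\varphi+b_2\sin\varphi).$$
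Thus $\det\Gamma=\sin^2\varphi$ and $\operatorname{tr}\Gamma=2\sin^2\varphi+\eta\cos\varphi$. If $z^0$ is an eigenvector with eigenvalue $\gamma$, every schedule gives
$$\rho_i^2=|\gamma|^2R^2\prod_{t<i}|1-\lambda_t\gamma|^2.\tag{27}$$

*Slow problems.* Take $b=(-\sin\frac\varphi2,\cos\frac\varphi2)$. Then $\eta=-a(1-\cos\varphi)/2$, and
$$\operatorname{tr}\Gamma=2\beta\sin^2\varphi,\qquad\beta=1-\frac{a\cos\varphi}{4(1+\cos\varphi)}=1-\frac a8+O(\varphi^2).$$
For $a\le12$ we have $|\beta|\le1$. The eigenvalues are then complex conjugates, and
$$|\gamma|^2=\sin^2\varphi,\qquad|1-\lambda_t\gamma|^2=1-\lambda_t(2\beta-\lambda_t)\sin^2\varphi\ge1-\beta_+^2\sin^2\varphi,\tag{28}$$
where $\beta_+=\max\{\beta,0\}$.

*Second claim of Proposition 1.* For $a<2$, take $b=(\cos\frac\varphi2,\sin\frac\varphi2)$ and $\cos\varphi=a/(4-a)$. Then $\operatorname{tr}\Gamma=2$, so $\gamma=1+\cos\varphi=2/\lambda_{\max}(a)$ is an eigenvalue. For $a\ge2$, take instead $f=g=0$ and $h=\frac{L_h}2\|x\|^2$, for which (27) holds with $\gamma=a=2/\lambda_{\max}(a)$. In both cases $|1-\lambda\gamma|\ge1$ when $\lambda\ge\lambda_{\max}(a)$. ∎

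### F. Proofs of Theorems 2 and 3

Since $\mathcal W_k^{\min}\le\mathcal W_k$, it suffices to bound the last residual from above and the best residual from below. We take $k$ large.

*Upper bound in Theorem 2.* Let $n=\lceil\sqrt k\rceil$. By (6) and (9), $\|z_n\|\le R$ and $\rho_n\le CRk^{-1/4}$. Apply (10) to the run started at $z^n$, with horizon $k-n$ and $H=\lceil k^{3/4}\rceil$. The residuals are nonincreasing, so
$$\rho_k^2\le(1+Ck^{-1/4})\frac{R^2}{e\kappa k}.$$

*Upper bound in Theorem 3.* Let $n=\lceil k^{8/9}\rceil$ and $H=\lceil k^{1/3}\rceil$. For the relaxation $\lambda_{\rm s}$, the coefficient in (6) is $\lambda_{\rm s}^2>0$. After the first phase we therefore have $\|z_n\|\le R$ and $\rho_n\le R/(\lambda_{\rm s}\sqrt n)$.

Apply Theorem 1 to the middle $k-2n$ steps. By (10) and (9), some $m\in[k-n-H,k-n)$ satisfies
$$\rho_m^2\le(1+Ck^{-1/9})\frac{R^2}{e\kappa k},\qquad\|z^{k-n}-z^m\|\le\frac{CHR}{\sqrt k}.$$

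Compare the last phase with an auxiliary run that starts at $z^m$ and uses $\lambda_{\rm s}$. Its residuals satisfy $\|r_i'\|\le\rho_m$. Summing (6) gives
$$\lambda_{\rm s}^2\sum_{i<n}\|r_{k-n+i}-r_i'\|^2\le\|z^{k-n}-z^m\|^2.$$
So for some $i<n$ we have $\rho_{k-n+i}\le\rho_m+CHR/\sqrt{kn}$. Residuals are nonincreasing in the last phase, and $H/\sqrt n\le2k^{-1/9}$. Hence
$$\rho_k^2\le(1+Ck^{-1/9})\frac{R^2}{e\kappa k}.$$

*Lower bounds.* Use the slow problem with $\sin^2\varphi=1/(\kappa k)$. By (28), a step with relaxation $\lambda$ multiplies $\rho_i^2$ by $1-1/k+O(k^{-2})$. A step with $\lambda_{\rm s}$ multiplies it by at least $1-C/k$. Let $n=0$ for the constant schedule and $n=\lceil k^{8/9}\rceil$ for the padded one. Then (27) gives
$$\min_{i\le k}\rho_i^2\ge\Big(1-\frac{C(n+1)}k\Big)\frac{R^2}{e\kappa k}.\qquad∎$$

### G. Proof of Theorem 4

*(i)* Suppose first that $a\le12$. Use the slow problem with $\sin^2\varphi=a^2/(4k)\le36/k$. The inequality $a-ta^2\le1/(4t)$, valid for $t>0$, gives
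$$a\beta\le\frac{1+\cos\varphi}{\cos\varphi}\le\frac2{\cos\varphi}.$$
Hence
$$\beta_+^2\sin^2\varphi\le\frac1{k\cos^2\varphi}\le\frac1{k-36}.$$
The claim follows from (27) and (28), since $\sin^2\varphi/\alpha^2=L_h^2/(4k)$.

For $a>12$, use the slow problem with $\varphi=\pi/3$. Then $\det\Gamma=3/4$ and $\operatorname{tr}\Gamma=(12-a)/8<0$. Both eigenvalues have negative real part, and one of them satisfies
$$|\gamma|\ge\max\Big\{\frac{\sqrt3}2,\frac{a-12}{16}\Big\}\ge\frac a{32}.$$
Every factor $|1-\lambda_t\gamma|$ in (27) is at least one. So $\rho_i^2/\alpha^2\ge L_h^2R^2/1024\ge L_h^2R^2/(4k)$.

*(ii)* The slow problem with $\sin^2\varphi=1/((1-a/8)^2k)$ has $\beta^2\sin^2\varphi=1/k+O(k^{-2})$. By (27) and (28), every schedule satisfies
$$\mathcal W_k^{\min}\ge\frac{1-O(1/k)}{e\,\alpha^2(1-a/8)^2k}.$$
For the upper bound take $\lambda=1-a/8$, so that $\kappa=(1-a/8)^2$. We have $\lambda<1$ and $a\lambda=2-(4-a)^2/8<2$. Hence $\lambda<\lambda_{\max}(a)$, and Theorem 3 applies.

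*(iii)* The bound in (i) is uniform in $\alpha$ and $\boldsymbol\lambda$, so
$$\liminf_{k\to\infty}k\inf_{\alpha,\boldsymbol\lambda}\mathcal W_k^{\min}\ge\frac{L_h^2}{4e}.$$
By (ii), for every $a\in(0,4)$,
$$\limsup_{k\to\infty}k\inf_{\alpha,\boldsymbol\lambda}\mathcal W_k\le\frac{L_h^2}{e\,a^2(1-a/8)^2}.$$
Letting $a\uparrow4$ completes the proof. ∎
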